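# The Query Exponent of Unsupervised Word-for-Word Translation in the Random Tree Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldwasser, Gruber, Kalai and Paradise showed that, in stylized models of language, one can translate without parallel data by consulting a prior over plausible translations. In their random tree model, the sample bound does not depend on how much broader the prior is than the source. We show that the number of calls to the prior does, and we determine it up to polylogarithmic factors. Suppose that the source allows $a$ words after each prefix and the prior allows $b$, for constants $2\le a<b$. Let the translator be a uniformly random dictionary on $N$ words, and let the source have at least a large constant times $N\log N$ texts. Then
$$\tilde\Theta\big(N^{\max\{1,\ \log_a b-1/2\}}\big)$$
adaptive next-word queries are necessary and sufficient. With fewer queries, even a computationally unbounded learner that knows the source distribution mistranslates almost every text. Consequently, if $a$ is fixed and $b\to\infty$, polynomially many queries do not suffice, although near-linearly many source samples do.

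## 1 Introduction

Unsupervised machine translation (UMT) replaces parallel data by knowledge of which translations are plausible. Goldwasser, Gruber, Kalai and Paradise [4], with animal communication in mind, model this knowledge as a *prior* $\rho$, such as a language model (LM). The prior may be very broad: it should cover what whales say, but it may also cover much that they never say.

Their sample bounds charge nothing for this breadth. In their random tree model, texts consist of $n$ words from a vocabulary of size $N$. The prior permits $b$ words after each prefix, and the source uses $a$ of them. They prove [4, Theorem B.1] that for any translator family $\Theta$ and all $a\le b\le N/4$, maximum likelihood on $m$ source texts has error at most
$$16\max\Big(\frac1m,\frac4{a^n}\Big)\ln\frac{6|\Theta|}{\delta}\tag{1}$$
with probability at least $1-\delta$. The parameter $b$ does not appear. For word-for-word translators, $O(N\log N)$ samples of length $O(\log N)$ therefore give small constant error.

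They leave open whether such guarantees can be achieved efficiently, and suggest starting with their random models [4, Appendix G]. We show that over the full range of (1) the answer is no, already for word-for-word translators, because the learner must call the prior too often. For fixed $a$ and $b$ we find the exact exponent of the number of calls.

**Challenges.** The translated source is a small subtree hidden inside the prior. Since the dictionary is unknown, the only evidence of its location is the pattern of repeated words. A common way to prove a query lower bound is to show that the learner never sees any planted evidence. Here, just below the threshold, it sees polynomially many planted repetitions. We must show that it cannot tell them from accidental ones, even though it chooses each query after seeing all earlier answers.

### 1.1 Framework and results

A *next-word query* asks for the prior's distribution of the next word after a prefix. Prefixes are extended one word at a time, as when an LM decodes, and the learner may return to any earlier prefix. We measure the domain gap by the ratio of the two entropies,
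$$\kappa:=\frac{\log b}{\log a}.$$

**Theorem 1.1** (Theorems 3.1 and 3.2, simplified). *Fix $2\le a<b$. Consider the random tree model with a uniformly random word-for-word translator and $a^n\ge C_0N\ln N$, for a large constant $C_0$. Up to polylogarithmic factors, translation takes $N^{\max\{1,\kappa-1/2\}}$ next-word queries. Above this budget, the dictionary can be recovered exactly from $\tilde O(N)$ source samples with high probability. Below it, every learner has expected error $1-o(1)$, however many source samples it has.*

So the domain gap has no effect on the exponent until $b=a^{3/2}$. Beyond that point the exponent grows linearly in $\kappa$.

**Where the exponent comes from.** The following calculation is only intuition. With $\ell^\kappa$ queries one can read enough levels of the prior to cover $\ell$ nodes of the hidden subtree. These contain about $\ell^2/N$ pairs with equal words. Once the other pairs are placed, each end of a pair has about $(N/\ell)^\kappa$ possible positions, and a wrong placement looks right with probability $1/N$. The pairs thus identify the subtree when $(N/\ell)^{2\kappa}<N$, that is, when $\ell^\kappa>N^{\kappa-1/2}$.

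**Comparison to a target corpus.** Under the same assumptions, a learner that receives independent texts from $\rho$ in place of queries needs $\tilde\Theta(N^\kappa)$ of them (Proposition 3.4). For $\kappa\ge3/2$, the ability to prompt the LM is therefore worth a factor of $\tilde\Theta(\sqrt N)$. For example, with $a=2$ and $b=8$, about $N$ source texts suffice, but one needs about $N^{2.5}$ queries or $N^3$ target texts.

**Contributions.** We know of no earlier work on the number of calls to the prior in this model. Elementary arguments give $\Omega(N)$ and $\tilde O(N^\kappa)$, and for $\kappa>3/2$ we show that neither is the truth. The lower bound is our main contribution. It is unconditional and allows full adaptivity, and it rules out polynomial-time learners with black-box access to the prior when $b\to\infty$ (Corollary 3.3). The upper bound counts queries only: its algorithm uses exhaustive search.

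**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 discusses them. The proofs are in Appendices A–D. Related and future work are in Appendices E and F.

## 2 The General Framework

Throughout, $N\to\infty$, and $n$ may depend on $N$ arbitrarily. Except in Corollary 3.3, $2\le a<b$ are fixed, and constants may depend on them.

**Language and prior.** We use the model of [4, Appendix B], with each edge label moved to the lower endpoint of the edge. The *source tree* and *target tree* are the complete $a$-ary and $b$-ary trees of depth $n$. An *embedding* is an injection of the source tree into the target tree that preserves the root and the parent relation.

**Definition 2.1** (Random tree language). Let $\mathcal W$ be a vocabulary of $N$ words. Draw the following independently.

1. A labeling $G$ of the non-root target nodes. Independently for each parent, its children receive a uniformly random sequence of $b$ distinct words.
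2. A uniformly random embedding $\phi$, whose image we call $H$.
3. A uniformly random permutation $\star$ of $\mathcal W$.

Label each non-root source node $u$ by $S(u):=\star^{-1}(G(\phi(u)))$. The source language $\mu$ and the prior $\rho$ are uniform over the root-to-leaf texts of $S$ and $G$, respectively.

By symmetry, $S$ is distributed as in step 1 with $a$ in place of $b$, and $S,\phi,\star$ are independent.

**Translators.** A permutation $\theta$ of $\mathcal W$ defines the translator $f_\theta$ that applies $\theta$ to each word. Its error is $\mathrm{err}(\theta):=\Pr_{x\sim\mu}[f_\theta(x)\ne f_\star(x)]$.

**Queries.** A learner may query the root of the target tree, or any child of a node it has already queried. It receives the labels of that node's children. Evaluating $\rho$ on a whole text, obtaining the next-word distribution at an arbitrary prefix, and sampling a continuation can each be simulated with at most $n$ queries.

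**Collisions.** A *collision* is an unordered pair of distinct nodes with the same label. The *pattern* of a set $A$ of labeled nodes is its partition by label, and $\mathrm{rep}(A)$ is $|A|$ minus the number of classes. In either $S$ or $G$, a label takes any given value with probability at most $2/N$, conditionally on any other labels. Hence, for any $j$ fixed pairs that form a forest,
$$\Pr[\text{all }j\text{ pairs are collisions}]\le(2/N)^j.\tag{2}$$

## 3 Query Bounds in the Tree-based Model

### 3.1 Next-word queries

**Theorem 3.1** (Lower bound). *Fix $2\le a<b$ and suppose $a^n\ge6N\ln N$. There is a constant $C$ with the following property. If a possibly randomized learner is given $\mu$, makes at most $N^{\max\{1,\kappa-1/2\}}/\ln^CN$ queries, and outputs $\hat\theta$, then $\mathbb E[\mathrm{err}(\hat\theta)]=1-o(1)$.*

**Theorem 3.2** (Upper bound). *Fix $2\le a<b$, let $C_0:=200(\kappa+2)a^2$, and suppose $a^n\ge C_0N\ln N$. There is a learner that takes $O(N\log^2N)$ samples from $\mu$, makes $\tilde O(N^{\max\{1,\kappa-1/2\}})$ queries, and outputs $\star$ with probability $1-o(1)$.*

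The condition $a^n=\Omega(N\log N)$ is also what (1) needs in order to say anything about word-for-word translators. When $n$ is polylogarithmic in $N$, Theorem 3.1 also holds for the three oracles simulated in Section 2, with a larger $C$.

### 3.2 Broad priors and target corpora

**Corollary 3.3** (No polynomial bound). *Fix $a\ge2$. Suppose that $b=b(N)\le N/4$ tends to infinity and $a^n\ge6N\ln N$. Then every learner that is given $\mu$ and makes $N^{O(1)}$ queries has expected error $1-o(1)$.*

**Proposition 3.4** (Target corpus). *Under the assumptions of Theorem 3.2, replace the queries by $q$ independent samples from $\rho$. If $q=o(N^\kappa)$, every learner has expected error $1-o(1)$, even given $\mu$. Some $q=\tilde O(N^\kappa)$, together with $O(N\log^2N)$ source samples, suffices to recover $\star$ with probability $1-o(1)$.*

## 4 Discussion

The bound (1) suggests that a prior may be broadened freely, provided it still excludes most word sequences. That holds for the amount of source data. The cost appears on the target side, and no amount of additional source data removes it.

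For $\kappa>3/2$, the dominant cost in our algorithm is its first stage, which locates the top of the source's domain inside the prior. Following that domain downward is cheaper. This gives a quantitative reason to narrow the prior by prompting, as proposed in [4, Appendix H]: reducing $b$ lowers the exponent until $b$ reaches $a^{3/2}$. The model is stylized, and we do not claim that this threshold applies to natural languages.

## A Revealed Nodes and Translation Error

In all lower bounds we give the learner $S$, which determines $\mu$. Call a source node $u$ *revealed* if the label of $\phi(u)$ appears in an answer. The learner need not know which nodes these are.

**Lemma A.1.** *Suppose $a^n\ge6N\ln N$ and $\epsilon=\epsilon(N)\to0$. If a learner reveals at most $\epsilon N$ nodes with probability $1-o(1)$, then its expected error is $1-o(1)$.*

*Proof.* The number of source leaves with a given label is binomial with mean $a^n/N\ge6\ln N$. By Chernoff and union bounds, with probability $1-o(1)$ no word ends more than a $2/N$ fraction of the source texts.

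Condition on $S$, $\phi$, the learner's coins and its answers. All permutations that agree with the answers on the revealed nodes give those answers the same likelihood, so $\star$ is uniform among them. On the two likely events, the last word of a random text is therefore translated correctly with probability at most $2\epsilon+1/(N-\epsilon N)$. ∎

## B Upper Bound in the Tree-based Model

Let $d\le n$ be the least integer with $a^d\ge C_0N\ln N$. We prove two lemmas and then describe the learner. The first lemma says that collisions down to depth $t+r$ locate $H$ at depth $t$.

**Lemma B.1.** *Let $c:=1/(400e^2)$. Let $t,r\ge1$ satisfy $t+2r=d$, $b^{2r}\le cN$ and $a^{t+r}\le N$. With probability $1-O(1/N)$, every embedding $\chi$ of the first $t+r$ levels of $H$ into the target tree that maps collisions of $G$ to collisions of $G$ fixes all nodes of $H$ at depth $t$.*

*Proof.* Condition on $\phi$. For each node of $H$ at depth $t+r-1$, mark one of its children in $H$. The $s:=a^{t+r-1}$ marked nodes have independent uniform labels. Their ancestors at depth $t$ divide them into *blocks* of size $\ell:=a^{r-1}$. We have
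$$\ell^2\le N^{1/\kappa},\qquad \sqrt N\le s\le N/2,\qquad \Delta:=\ell s/N\ge200(\kappa+2)\ln N.$$
For a large constant $k$, the following hold with probability $1-O(1/N)$.

(i) *The union of any two blocks has $\mathrm{rep}\le k$.* For a given pair of blocks this fails with probability at most $(4\ell^2/N)^k\le N^{-3}$.

(ii) *Every block has at least $\Delta/8$ nodes whose label occurs on exactly one marked node outside the block.* The expected number of words occurring exactly once outside a given block is at least $(s-\ell)/2$. By McDiarmid's inequality, there are at least $s/4$ such words except with probability $e^{-\Omega(s)}$. Given this, Chernoff's inequality bounds the failure probability for the block by $e^{-\Delta/32}\le N^{-2}$.

Call two marked nodes *twins* if they share a label that no other marked node has. Distinct twin pairs are disjoint. By (i) and (ii), every block has at least $\Delta/8-2k$ nodes with a twin in another block.

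Suppose that $\chi$ moves exactly $i\ge1$ nodes at depth $t$, and call their blocks moved. Let $u$ lie in the moved block of $z$, with twin $v$. If $\chi$ preserves $\{u,v\}$, then $v=\chi(u)$, so $v$ lies in the block of $\chi(z)$. By (i), this happens for at most $k$ twin pairs per block. Hence at least $i(\Delta/8-3k)/2\ge i\Delta/20$ twin pairs $A$ meet a moved block and have $\chi(A)\ne A$.

Each set $A\cup\chi(A)$ meets at most four of the others. We can therefore select $j:=\lceil i\Delta/100\rceil$ pairs for which these sets are disjoint. The selected pairs and their images form a forest of $2j$ collisions.

We now count the possible forests. There are at most $(ab)^{ti}\le N^{(1+\kappa)i}$ choices for $\chi$ at depth $t$. There are then at most $(i\ell s)^j/j!\le(100eN)^j$ choices for the pairs, and $b^{2rj}$ for their images. By (2), the probability that one of these forests consists of collisions is at most
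$$N^{(1+\kappa)i}\big(400e\,b^{2r}/N\big)^j\le N^{(1+\kappa)i}e^{-j}\le N^{-i}.$$
Summing over $i\ge1$ completes the proof. ∎

**Lemma B.2.** *With probability $1-o(1)$, the only permutation that maps every length-$d$ prefix of $\mu$ to a prefix of $\rho$ is $\star$.*

*Proof.* Fix a permutation $\pi$ of the target words that moves $i\ge1$ words. We bound the probability that $\pi$ maps all depth-$d$ prefixes of $H$ to prefixes of $G$.

Condition on $\phi$ and on the first $d-1$ levels of $G$. We may assume that $\pi$ maps each depth-$(d-1)$ node $z$ of $H$, viewed as a prefix, to a node $z'$ of $G$. The map $z\mapsto z'$ is injective, so we can select a third of these nodes with the sets $\{z,z'\}$ pairwise disjoint.

For a selected $z$, fix one of its children in $H$. With probability $i/N$, the label $w$ of this child is moved by $\pi$. Given such a $w$, the word $\pi(w)$ labels a child of $z'$ with probability at most $b/N\le1/4$, whether or not $z'=z$. These trials are independent, so $\pi$ survives them all with probability at most $\exp(-ia^{d-1}/(4N))\le N^{-3i}$. At most $N^i$ permutations move exactly $i$ words, and a union bound finishes the proof. ∎

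*Proof of Theorem 3.2.* With probability $1-o(1)$, a sample of $\lceil2a^d\ln a^d\rceil=O(N\log^2N)$ texts shows all of the first $d$ levels of the source.

Let $r_+$ be the largest $r$ with $b^{2r}\le cN$, and let $r_-$ be the least $r$ with $a^{d-r}\le N$. Then $b^{r_+}=\Theta(\sqrt N)$ and $a^{r_-}=\Theta(\log N)$. With probability $1-o(1)$, the conclusion of Lemma B.1 holds for every $r\in[r_-,r_+]$, with $t=d-2r$.

The learner runs stages $r=r_+,r_+-1,\dots,r_-$. Stage $r$ determines $\phi$ at depth $d-2r$ as follows.

1. If $r=r_+$, obtain all target labels down to depth $d-r$. Otherwise, obtain the labels down to depth $d-r$ below the nodes of $H$ at depth $d-2r-2$, which the previous stage found.
2. Find any embedding of the first $d-r$ source levels into the explored part of the target that maps collisions to collisions.

The restriction of $\phi$ is such an embedding. By Lemma B.1, every such embedding agrees with $\phi$ at depth $d-2r$.

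Finally, the learner obtains the labels down to depth $d$ below the nodes of $H$ at depth $d-2r_-$. It outputs a permutation that maps all length-$d$ source prefixes to explored prefixes. The permutation $\star$ qualifies, and by Lemma B.2 no other does.

The first stage costs $O(b^{d-r_+})=\tilde O(N^{\kappa-1/2})$ queries. Each of the $O(\log N)$ later stages costs
$$O(a^{d-2r}b^r)=\tilde O\big(\max\{N,\ N^{3/2-1/\kappa}\}\big),$$
and $3/2-1/\kappa\le\kappa-1/2$. The final step costs $O(a^{d-2r_-}b^{2r_-})=\tilde O(N)$. ∎

## C Lower Bound in the Tree-based Model

### C.1 Proof overview

By Lemma A.1, it suffices to show that the learner reveals few nodes. This would be easy if its queries were independent of $\phi$. The difficulty is a circularity: few revealed nodes carry little information about $\phi$, but we need that very fact to show that few nodes are revealed.

We break the circle by stopping the likelihood ratio of each candidate embedding when its revealed set stops being *regular*. Likelihood ratios of different embeddings are martingales, and their product gains in expectation only at nodes that the embeddings share (Lemma C.2). We fix nodes until independent samples from the posterior share little else, and treat the fixed nodes as if they had been read first (Lemma C.3). This leaves a sum that no longer involves the learner's strategy, which we bound by counting (Lemmas C.4–C.6).

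The outcome is a bound on the probability that any given constant-size set of nodes is revealed before stopping (Lemma C.7). That is enough to show that the true embedding is unlikely to be stopped at all.

### C.2 The full proof

Until the final proof of this appendix, assume $\kappa>3/2$, and put
$$\zeta:=N^{-1/(2\kappa)},\qquad L_*:=\zeta N,\qquad M_*:=\zeta^2N=N^{1-1/\kappa}.$$

**The reading experiment.** Draw $S,\phi,\star$ as in Section 2. Set $g(\phi(u)):=\star(S(u))$, and give every other non-root target node an independent uniform label under $g$. A *reader* is a deterministic algorithm that knows $S$ and adaptively reads $g$ at $Q$ distinct nodes $y_1,\dots,y_Q$. Each $y_i$ must be a child of the root or of an earlier node. For any embedding $\phi$, true or not, let
$$D_{\phi,i}:=\{u:\phi(u)\in\{y_1,\dots,y_i\}\}.$$

Theorem 3.1 will follow from this main lemma.

**Lemma C.1.** *Let $C$ be a sufficiently large constant and $Q:=b\lfloor N^{\kappa-1/2}/\ln^CN\rfloor$. Uniformly over readers, the true embedding satisfies $|D_{\phi,Q}|\le L_*$ with probability $1-o(1)$.*

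#### C.2.1 Regular sets and stopped likelihood ratios

Let
$$\eta:=\frac{\min\{1,(2\kappa-3)(\kappa-1)\}}{8\kappa}>0,\qquad h:=\lceil(\kappa+36)\log_{b/a}N\rceil.$$
A direct calculation gives
$$\zeta\max\{1,L_*^{2-\kappa}\}=N^{-4\eta}.\tag{3}$$
Fix an integer constant $k_0$ with $N^{\eta k_0}\ge N^2a^h$ for large $N$. Let $M:=\lfloor M_*/\ln^{C_1}N\rfloor$. We choose the constant $C_1$ in Lemma C.6, and $C$ after that.

The letter $K$ denotes a factor bounded by a power of $\ln N$ whose exponent depends only on $a$ and $b$, and in particular not on $C_1$ or $C$. Its value may change from line to line.

For a set $A$ of nodes, $\mathrm{span}(A)$ is the smallest ancestor-closed set containing $A$ and the root. A *path* is the span of one node. For ancestor-closed $F$, let $\mathrm{dist}(u,F):=|\mathrm{span}(u)\setminus F|$. If $F$ is a union of $j\ge1$ source paths of depth at most $h$, then grouping nodes by their last ancestor in $F$ gives
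$$\sum_{u:\ \mathrm{depth}(u)\le h}a^{-\mathrm{dist}(u,F)}\le j(h+1)^2.\tag{4}$$

Let $\mathrm{Ball}(z,r)$ consist of the source node $z$ and its descendants at most $r$ levels below it. For a set $D$ of non-root source nodes, let $R(D)$ be the set of nodes that belong to a collision inside $D$. Call $D$ *regular* if:

- **(R1)** all its nodes have depth less than $h$;
- **(R2)** $|D|\le L_*$;
- **(R3)** it contains at most $M$ collisions;
- **(R4)** each word occurs in it at most $k_0$ times;
- **(R5)** $|R(D)\cap\mathrm{Ball}(z,r)|\le2k_0^2(1+N^\eta\zeta a^r)$ for all $z$ and $r\ge0$.

Let $\tau_\phi$ be the first $i$ at which $D_{\phi,i}$ is not regular, or $Q$ if there is none. Put
$$D_\phi:=D_{\phi,\tau_\phi},\qquad Y_\phi:=\phi(D_\phi),\qquad R_\phi:=\phi(R(D_\phi)).$$
The set $D_\phi$ is a regular set plus at most one node, whose parent is the root or lies in that set. So $D_\phi$ is always *nearly regular*: its nodes have depth at most $h$, and it satisfies (R2)–(R5) with the bounds doubled.

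Fix $S$. Let $\mathbb E_0$ denote expectation when *all* labels $g$ are independent and uniform. For a set $Y$ of non-root nodes in the image of $\phi$, and a uniformly random permutation $\sigma$, define
$$Z_\phi(Y):=N^{|Y|}\Pr_\sigma\big[\sigma(S(\phi^{-1}y))=g(y)\text{ for all }y\in Y\big].$$
Set $Z_\phi(Y):=0$ if $Y$ is not contained in the image. Note that $Z_\phi(Y)$ vanishes unless $g$ and $S\circ\phi^{-1}$ have the same pattern on $Y$, and that
$$Z_\phi(Y)\le2^{|Y|}N^{\mathrm{rep}(Y)}\quad\text{when }|Y|\le N/2.\tag{5}$$

Write $Z^*_\phi:=Z_\phi(Y_\phi)$. Given $S$ and $\phi$, a sequence of $i$ answers has probability $N^{-i}Z_\phi(\phi(D_{\phi,i}))$ in the reading experiment. Summing over the sequences that end at time $\tau_\phi$ shows that, for every source set $B$,
$$\Pr[B\subseteq D_\phi\mid S]=\mathbb E_0\,\mathbb E_\phi\big[Z_\phi^*\,\mathbf 1_{B\subseteq D_\phi}\big].\tag{6}$$
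On the right, $\phi$ is uniform and independent of $g$.

#### C.2.2 Removing adaptivity

Define the overlap of two embeddings outside a target set $Y$ by
$$\mathrm{ov}_Y(\phi,\phi'):=8\zeta\,|(Y_\phi\cap Y_{\phi'})\setminus Y|+\ln N\cdot|(R_\phi\cap R_{\phi'})\setminus Y|.$$

**Lemma C.2.** *For every fixed set $Y$ of non-root target nodes and all fixed embeddings $\phi_1,\dots,\phi_p$,*
$$\mathbb E_0\Big[e^{-\sum_{j<j'}\mathrm{ov}_Y(\phi_j,\phi_{j'})}\prod_{j}Z^*_{\phi_j}\mathbf 1_{Y\subseteq Y_{\phi_j}}\ \Big|\ g|_Y\Big]\le\prod_jZ_{\phi_j}(Y).$$

*Proof.* We may assume that $|Y|\le2L_*$ and that $Y$ lies in all $p$ images, since otherwise the left side is zero. Put
$$Y_{j,i}:=Y\cup\phi_j\big(D_{\phi_j,\min(i,\tau_{\phi_j})}\big),\qquad\Pi_i:=\prod_jZ_{\phi_j}(Y_{j,i}).$$
Call $j$ *active* at step $i$ if $Y_{j,i}\ne Y_{j,i-1}$. Call an active $j$ *forced* if the source word $S(\phi_j^{-1}y_i)$ already occurs on $\phi_j^{-1}(Y_{j,i-1})$. Both properties are determined before $g(y_i)$ is read. If some index is active, then $y_i\notin Y$, so $g(y_i)$ is conditionally uniform.

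Once $\Pi$ is zero it stays zero. Otherwise, each active $j$ multiplies $\Pi$ by $Nq_j(g(y_i))$ for some probability distribution $q_j$. If $j$ is forced, $q_j$ is a point mass, and the factor is at most $N$. If not, $q_j$ is uniform on at least $N-4L_*$ words, and the factor is at most $e^{8\zeta}$. Each factor on its own has conditional mean one.

Suppose that $\alpha_i$ indices are active at step $i$ and that $\beta_i$ of them are forced. Keep one factor, a forced one if possible, and bound the others by their maxima. This gives
$$\mathbb E_0[\Pi_i\mid g|_Y,\ g(y_1),\dots,g(y_{i-1})]\le\Pi_{i-1}e^{\gamma_i},\qquad\gamma_i:=8\zeta\binom{\alpha_i}2+\binom{\beta_i}2\ln N.$$
Thus $\Pi_i\exp(-\gamma_1-\dots-\gamma_i)$ is a nonnegative supermartingale that starts at $\prod_jZ_{\phi_j}(Y)$.

On the event that $Y\subseteq Y_{\phi_j}$ for all $j$, we have $\Pi_Q=\prod_jZ^*_{\phi_j}$. On the same event, an active $j$ has $y_i\in Y_{\phi_j}\setminus Y$, and a forced $j$ has $y_i\in R_{\phi_j}\setminus Y$. So $\sum_i\gamma_i$ is at most the sum of the overlaps, and the lemma follows. ∎

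Now fix a set $B$ of $k$ non-root source nodes of depth at most $h$, where $1\le k\le2k_0$. Fix also an embedding $\psi$ of $\mathrm{span}(B)$, and put $Y_0:=\psi(B)$. Let $\mathbb E_\psi$ denote the average over embeddings $\phi$ that extend $\psi$, and define
$$U(Y):=\mathbb E_\psi Z_\phi(Y).$$
This quantity depends on $g$ only through $g|_Y$, and it does not involve the reader.

Give each $y\in R_\phi$ the weight $w_\phi(y):=\ln^6N$, and each other $y\in Y_\phi$ the weight $w_\phi(y):=\zeta\ln^6N$. Let
$$\Lambda_\psi:=e\cdot\max_\phi\sum_{Y_0\subseteq Y\subseteq Y_\phi}U(Y)\prod_{y\in Y\setminus Y_0}\frac{w_\phi(y)}2.$$
The maximum is over extensions $\phi$ of $\psi$ with $B\subseteq D_\phi$ and $Z^*_\phi>0$. It is zero if there are none.

**Lemma C.3.** *Uniformly in $S$, $B$, $\psi$ and the reader,*
$$\mathbb E_0\,\mathbb E_\psi\big[Z_\phi^*\mathbf 1_{B\subseteq D_\phi}\big]\le\mathbb E_0\Lambda_\psi+N^{-\omega(1)}.$$

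*Proof.* Let $p:=\lceil\ln^2N\rceil$. Give each non-root target node $y\notin Y_0$ of depth at most $h$ two *tokens*, $(y,0)$ and $(y,1)$, with costs $c(y,0):=8\zeta$ and $c(y,1):=\ln N$. There are at most $4b^h=N^{O(1)}$ tokens. The tokens of $\phi$ are
$$X_\phi:=\big((Y_\phi\setminus Y_0)\times\{0\}\big)\cup\big((R_\phi\setminus Y_0)\times\{1\}\big).$$
For a set $X$ of tokens, let $Y(X)$ consist of $Y_0$ and the nodes of those tokens, and put
$$W(X):=\mathbb E_\psi\big[Z^*_\phi\,\mathbf 1_{B\subseteq D_\phi}\mathbf 1_{X\subseteq X_\phi}\big],\qquad v(X):=\prod_{\xi\in X}p^2c(\xi).$$
We must bound $\mathbb E_0W(\emptyset)$. For a given $g$, call $X$ *spread* if
$$\sum_{\xi\notin X}p^2c(\xi)\,W(X\cup\{\xi\})^2\le(|X|+1)\,W(X)^2.$$

*Step 1: reduction to spread sets.* Let $A_j:=\sum_{|X|=j}v(X)W(X)^2$. Every set of size $j+1$ has $j+1$ subsets of size $j$. So the sets of size $j$ that are not spread contribute at most $A_{j+1}$ to $A_j$. Since $A_j=0$ for large $j$, telescoping gives
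$$W(\emptyset)^2\le\sum_{X\text{ spread}}v(X)W(X)^2.\tag{7}$$

*Step 2: a moment bound for spread sets.* Suppose that $X$ is spread and $W(X)>0$. Draw $\phi_1,\dots,\phi_p$ independently, each with probability proportional to its contribution to $W(X)$. A token $\xi\notin X$ belongs to two given samples with probability $(W(X\cup\{\xi\})/W(X))^2$. The expected sum of the overlaps $\mathrm{ov}_{Y(X)}$ over all pairs of samples is therefore at most $|X|+1$.

By Jensen's inequality, $e^{-|X|-1}W(X)^p$ is at most the average, over $p$ independent uniform extensions of $\psi$, of the random variable in Lemma C.2 with $Y=Y(X)$. That lemma then gives, for each fixed $X$,
$$\mathbb E_0\big[W(X)^p\,\mathbf 1_{X\text{ spread}}\ \big|\ g|_{Y(X)}\big]\le e^{|X|+1}\,U(Y(X))^p.\tag{8}$$

*Step 3: summation.* Let $T$ be the contribution to (7) of the sets with $W(X)>e^{|X|+1}U(Y(X))$. By (8), a spread set with $U(Y(X))=0$ has $W(X)=0$. For the other terms of $T$, use
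$$W(X)^2\le\frac{W(X)^p}{\big(e^{|X|+1}U(Y(X))\big)^{p-2}}.$$
Together with (8) and $U(Y)\le N^{|Y|}$, this yields
$$\mathbb E_0T\le\sum_Xv(X)\,e^{-(p-3)(|X|+1)}N^{2(k+|X|)}\le e^{3-p}N^{2k}\big(1+e^{3-p}N^2p^2\ln N\big)^{4b^h}=N^{-\omega(1)}.$$

The rest of (7) is at most
$$\sum_Xv(X)e^{|X|+1}U(Y(X))W(X)=\mathbb E_\psi\Big[Z_\phi^*\mathbf 1_{B\subseteq D_\phi}\sum_{X\subseteq X_\phi}v(X)e^{|X|+1}U(Y(X))\Big].$$
Group the inner sum by $Y(X)$. The nonempty sets of tokens on a node $y$ contribute a factor $O(\ln^5N)$ if $y\in R_\phi$, and $O(\zeta\ln^4N)$ otherwise. In both cases this is at most $w_\phi(y)/2$, so the display is at most $\Lambda_\psi W(\emptyset)$.

We have shown that $W(\emptyset)^2\le\Lambda_\psi W(\emptyset)+T$, and hence $W(\emptyset)\le\Lambda_\psi+\sqrt T$. Taking expectations finishes the proof. ∎

#### C.2.3 Counting

We bound $\Lambda_\psi$ in two parts. The next lemma handles the nodes of $Y$ that collide with nothing else in $Y$.

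**Lemma C.4.** *Let $D$ be nearly regular. Let $w(u):=\ln^6N$ on $R(D)$, $w(u):=\zeta\ln^6N$ on $D\setminus R(D)$, and $w(u):=0$ elsewhere. If $F$ is a union of $j\ge1$ source paths of depth at most $h$, then*
$$\Phi(F):=\sum_{A\subseteq D}(a/b)^{|\mathrm{span}(A)\setminus F|}\prod_{u\in A}w(u)\le K^j.$$

*Proof.* The sum factors as
$$\Phi(F)=\prod_{u\in F}(1+w(u))\prod_{z\notin F,\ \mathrm{parent}(z)\in F}\Phi_z,$$
where $\Phi_z\ge1$ is the contribution of the subtree of $z$ and does not depend on $F$. Every factor of $\Phi(F\cup F')$ appears in $\Phi(F)$ or in $\Phi(F')$, so $\Phi(F\cup F')\le\Phi(F)\Phi(F')$. It thus suffices to treat a single path. Put $r_0:=\lfloor\eta\log_aN\rfloor$. We first prove two estimates for an arbitrary path $P$ of depth at most $h$.

*Near nodes.* The nodes with $\mathrm{dist}(u,P)\le r_0$ are covered by $O(h/r_0)=O(1)$ balls of radius $2r_0$. By (R5) and (3), each ball contains $O(1)$ nodes of $R(D)$. Its other nodes have total weight at most $2N^{2\eta}\zeta\ln^6N=o(1)$. Therefore
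$$\prod_{u:\ \mathrm{dist}(u,P)\le r_0}(1+w(u))\le K.\tag{9}$$

*Far nodes.* By (R2), (R3), (R5) and $M\le\zeta L_*$, the nodes exactly $s$ levels below any given node have total weight at most $K(1+N^\eta\zeta\min\{a^s,L_*\})$. Multiply this by $(a/b)^s=a^{-(\kappa-1)s}$. For $s>r_0$, (3) bounds the product by $K(N^{-\eta/2}+N^{-3\eta})$. Summing over the nodes of $P$ and over $s\le h$ gives
$$\sum_{u:\ \mathrm{dist}(u,P)>r_0}w(u)\,(a/b)^{\mathrm{dist}(u,P)}\le KN^{-\eta/2}.\tag{10}$$

Given $A$, scan it in depth-first order. Keep a node if its distance from the union of $P$ and the paths of the previously kept nodes exceeds $r_0$. Let $u_1,\dots,u_i$ be the kept nodes. Their distances at the time of keeping sum to at most $|\mathrm{span}(A)\setminus P|$.

In depth-first order, the distance used for $u_l$ equals $\mathrm{dist}(u_l,P\cup\mathrm{span}(u_{l-1}))$, where $u_0$ is the root. It involves only two paths, so by (10) the sum over each kept node contributes a factor at most $2KN^{-\eta/2}$. Every discarded node is within distance $r_0$ of one of $i+1$ paths, so by (9) the sum over the discarded sets contributes at most $K^{i+1}$. Hence
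$$\Phi(P)\le\sum_{i\ge0}K^{i+1}(2KN^{-\eta/2})^i\le2K.\qquad∎$$

Call a set $\mathcal C$ of pairs of source nodes *independent over $B$* if it is a forest, with no loops or parallel edges, after nodes of $B$ with equal labels are identified. Let $V(\mathcal C)$ be its set of endpoints, and let $s(\mathcal C):=|\mathrm{span}(V(\mathcal C))\setminus\mathrm{span}(B)|$. For a sufficiently large power $K_0$ of $\ln N$, with exponent depending only on $a$ and $b$, define
$$t_J(B):=\binom{2M}J(K_0N)^J\sum_{\mathcal C}b^{-s(\mathcal C)},\qquad\Gamma(B):=\sum_{J=0}^{2M}t_J(B).$$
Here $\mathcal C$ ranges over the sets of $J$ collisions of $S$, among nodes of depth at most $h$, that are independent over $B$. These quantities depend only on $S$ and $B$, and $t_0(B)=1$.

**Lemma C.5.** *Let $E_\psi$ be the event that all of $\psi(B)$ is read and that $g\circ\psi$ and $S$ have the same pattern on $B$. Then*
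$$\Lambda_\psi\le K\,N^{\mathrm{rep}(B)}\,\Gamma(B)\,\mathbf 1_{E_\psi}.$$

*Proof.* Outside $E_\psi$, the maximum defining $\Lambda_\psi$ is over the empty set. Otherwise, fix any $\phi$ in its range. For $Y_0\subseteq Y\subseteq Y_\phi$, split $Y\setminus Y_0$ into the set $Y_1$ of nodes whose label occurs only once in $Y$, and the rest, $Y_2$. Put
$$J:=\mathrm{rep}(Y_0\cup Y_2)-\mathrm{rep}(Y_0)=\mathrm{rep}(Y)-\mathrm{rep}(B).$$

Identify the equally labeled nodes of $Y_0$, and choose a spanning tree in each label class of $Y_0\cup Y_2$. This gives $J$ collisions whose endpoints outside $Y_0$ are exactly $Y_2$. Since $Z_\phi^*>0$, they are images of collisions in $D_\phi$. By near regularity, there are at most $\binom{2M}J$ sets $Y_2$ with a given $J$.

Now consider an extension $\phi'$ of $\psi$ that contributes to $U(Y)$. It pulls these $J$ collisions back to a set $\mathcal C$ in the sum defining $t_J(B)$, and
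$$\phi'(B\cup V(\mathcal C))=Y_0\cup Y_2.\tag{11}$$

We bound the probability of (11) for a fixed $\mathcal C$ and a uniform extension $\phi'$. Expose $\phi'$ on the $s(\mathcal C)$ new nodes from the top down. Under (11), $\phi'$ is an isomorphism between the spans of the two sets. So a new node with no sibling in $\mathrm{span}(B\cup V(\mathcal C))$ has at most one admissible image among $b$ equally likely ones. Each of the at most $2J$ added paths branches off at one node, so at most $2aJ$ new nodes do have such a sibling. Thus (11) has probability at most $b^{2aJ-s(\mathcal C)}$.

Condition on any restriction of $\phi'$ to this span that satisfies (11). If a target node and $i$ of its children are known to lie in the image, then $l$ further specified children do so with probability $\binom{a-i}{l}/\binom{b-i}{l}\le(a/b)^l$. So $Y_1$ lies in the image with conditional probability at most
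$$(a/b)^{|\mathrm{span}(Y_1)\setminus\mathrm{span}(Y_0\cup Y_2)|}.$$
All these target sets lie in the image of $\phi$. Pulling them back by $\phi$ and applying Lemma C.4 shows that the sum over $Y_1$ of this bound, weighted by $\prod_{y\in Y_1}w_\phi(y)$, is at most $K^{k+2J}$.

Finally, (5) gives $Z_{\phi'}(Y)\le2^{|Y|}N^{\mathrm{rep}(B)+J}$, and the weights on $Y_2$ multiply to at most $\ln^{12J}N$. Altogether,
$$\Lambda_\psi\le e\,2^kN^{\mathrm{rep}(B)}\sum_{J=0}^{2M}\binom{2M}J\big(b^{2a}N\ln^{12}N\big)^JK^{k+2J}\sum_{\mathcal C}b^{-s(\mathcal C)}.$$
This is the claimed bound for a suitable $K_0$. ∎

The mean of $\Gamma(B)$ is inflated by rare sources with many collisions near the root. We use a fractional moment instead.

**Lemma C.6.** *Let $C_1$ be sufficiently large. Let $\pi$ be a partition of $B$ into $k-j$ classes, and let $\mathbf 1_\pi$ indicate that $S$ has pattern $\pi$ on $B$. For $1\le J\le2M$,*
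$$\mathbb E_S\big[\mathbf 1_\pi\,t_J(B)^{1/\kappa}\big]\le(2/N)^j\,2^{-J}\big(J/(2M)\big)^{J/3}.$$
*Consequently $\mathbb E_S[\mathbf 1_\pi\,\Gamma(B)^{1/\kappa}]\le2(2/N)^j$. Moreover, $t_J(B)\le N^{2J}$ for every $S$ and every $J<18$.*

*Proof.* Add endpoints one at a time and use (4). The sum over *all* sets of $J$ pairs of depth at most $h$ then satisfies
$$\sum_{\mathcal C}a^{-s(\mathcal C)}\le\frac{\big((k+2J)(h+1)^2\big)^{2J}}{J!}\le(KJ)^J.\tag{12}$$
Since $a<b$ and $M\le N^{1-1/\kappa}$, this already gives the last assertion.

A set $\mathcal C$ that is independent over $B$, together with spanning trees of the classes of $\pi$, is a forest with $j+J$ edges. So (2) applies to it. The function $x^{1/\kappa}$ is subadditive, and $b^{1/\kappa}=a$. By (12), the expectation is therefore at most $(2/N)^jx_J^J$, where
$$x_J=K\Big(\frac{MN}J\Big)^{1/\kappa}\frac JN=K\,\frac M{M_*}\Big(\frac JM\Big)^{1-1/\kappa}.$$
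Since $1-1/\kappa>1/3$, a large $C_1$ makes $x_J\le\frac12(J/(2M))^{1/3}$ for all $J\le 2M$. The bound on $\Gamma$ follows from subadditivity again. ∎

#### C.2.4 The true embedding stays regular

Let $L:=Q^{1/\kappa}=O(L_*/\ln^{C/\kappa}N)$. Order $B$ as $(u_1,\dots,u_k)$, and put $d_i:=\mathrm{dist}(u_i,\mathrm{span}(u_1,\dots,u_{i-1}))$. Given a partition $\pi$ of $B$, call $i$ a *repeat* if $u_i$ is in the class of an earlier node.

**Lemma C.7.** *Let $I\subseteq\{1,\dots,k\}$ contain all $j$ repeats of $\pi$. For every $S$ with pattern $\pi$ on $B$,*
$$\Pr[B\subseteq D_\phi\mid S]\le K\,\Gamma(B)\prod_{i\in I}Qb^{-d_i}+N^{-\omega(1)}.\tag{13}$$
*Moreover,*
$$\Pr[B\subseteq D_\phi\text{ and }B\text{ has pattern }\pi]\le KN^{-j}\prod_{i\in I}La^{-d_i}+N^{-\omega(1)}.\tag{14}$$

*Proof.* By (6) and Lemmas C.3 and C.5, the left side of (13) is at most
$$KN^j\,\Gamma(B)\,\mathbb E_0\Pr_\psi[E_\psi]+N^{-\omega(1)},$$
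where $\psi$ is uniform and independent of $g$.

Under $\mathbb E_0$, the $Q$ labels that are read are independent and uniform. Let $\nu$ be the largest multiplicity of a word among them. Since $Q/N\ge N^{\Omega(1)}$, Chernoff's inequality gives $\mathbb E_0\nu^j=O((Q/N)^j)$.

Fix $g$ and expose the paths to $\psi(u_1),\dots,\psi(u_k)$ in order. Each position for $\psi(u_i)$ has conditional probability at most $b^{1-d_i}$. The event $E_\psi$ allows at most $Q$ positions, and at most $\nu$ if $i$ is a repeat. For $i\notin I$ we bound the conditional probability by one. This proves (13).

For (14), apply $\min\{1,x\}\le x^{1/\kappa}$ to the main term of (13), and average over $S$ using Lemma C.6. ∎

*Proof of Lemma C.1.* We show that $D_\phi$ is regular with probability $1-o(1)$. In that case $\tau_\phi=Q$, and (R2) is the claim. When we sum (14) over tuples, (4) shows that each index in $I$ contributes a factor $KL$. There are only $N^{O(1)}$ tuples, so the error terms remain negligible.

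*(R2) and (R3).* The expected size of $D_\phi$ is at most $KL$. Its expected number of collisions is at most $KL^2/N$. For large $C$ these are $o(L_*)$ and $o(M)$, and Markov's inequality applies.

*(R4).* The expected number of $(k_0+1)$-tuples in $D_\phi$ with a common label is at most $KL(L/N)^{k_0}\le KN\zeta^{k_0}=o(1)$.

*(R5).* It suffices to consider $z$ of depth at most $h$ and $r\le h$. Put $x:=N^\eta\zeta a^r$. Count the tuples $(u_1,\dots,u_{2k_0})$ of distinct nodes of $D_\phi$ such that the first $k_0$ lie in $\mathrm{Ball}(z,r)$ and have distinct labels, and $S(u_{k_0+i})=S(u_i)$ for each $i\le k_0$. Taking $I$ to be the last $k_0$ indices, the expected count is at most $K(a^r\zeta)^{k_0}$.

If (R4) holds and (R5) fails at $(z,r)$, then $R(D_\phi)$ has more than $2k_0(1+x)$ distinct labels in the ball. The count is then at least $x^{k_0}$. By Markov's inequality this has probability at most $KN^{-\eta k_0}\le KN^{-2}a^{-h}$. A union bound over the at most $2a^h(h+1)$ pairs $(z,r)$ gives $o(1)$.

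*(R1).* Apply (13) to each single node $u$ of depth $h$, and split $\Gamma(\{u\})$ at $J=18$. By Lemma C.6 and the choice of $h$, the terms with $J<18$ contribute at most $KQ(a/b)^hN^{34}=o(1)$ in total. For the other terms, use $\min\{1,x\}\le x^{1/\kappa}$ and average over $S$. They contribute at most
$$a^h\,(KQb^{-h})^{1/\kappa}\sum_{J=18}^{2M}2^{-J}\big(J/(2M)\big)^{J/3}\le KL\big(M^{-3}+2^{-\sqrt M}\big),$$
where we split the sum at $J=\sqrt M$. This is $o(1)$, because $M\ge N^{1/3}$ for large $N$. ∎

*Proof of Theorem 3.1.* If $\kappa\le3/2$, each query reveals at most $a$ nodes, and Lemma A.1 applies directly.

Let $\kappa>3/2$. We turn the learner into a reader. To answer a query, read the $b$ children of the queried node. Return their labels if they are distinct, and otherwise return a fresh uniform sequence of $b$ distinct words. Pad the run to exactly $Q$ reads. After fixing all coins, Lemma C.1 shows that with probability $1-o(1)$ at most $L_*$ nodes of $H$ are read. In that case at most $L_*$ nodes of $H$ are queried.

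Condition on $S,\phi,\star$. In both the simulation and the model of Definition 2.1, the answers at different nodes are independent. Outside $H$ they have the same distribution in the two experiments. At a node of $H$ their distributions are within total variation distance $b^2/N$, because conditioning the labels $g$ of its children to be distinct gives exactly the true distribution.

We can therefore couple the two runs so that they first differ at one of the first $\lfloor L_*\rfloor$ queries in $H$ with probability at most $b^2L_*/N=o(1)$, and never first differ at a query outside $H$. So in the true model, too, the learner reveals at most $L_*=o(N)$ nodes with probability $1-o(1)$. Lemma A.1 completes the proof. ∎

## D Proofs for Broad Priors and Target Corpora

*Proof of Corollary 3.3.* Suppose that the learner makes at most $N^c$ queries. Choose a constant $b_0>a$ with $\log_ab_0-1/2>c$. For large $N$ we have $b\ge b_0$, and an instance with arity $b_0$ can simulate one with arity $b$. At each node, add $b-b_0$ further distinct random words, and attach fresh random $b$-ary subtrees below them. This produces the correct joint distribution of $(\mu,\rho,\star)$, and each simulated query costs at most one real query. Now apply Theorem 3.1 with $b_0$. ∎

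*Proof of Proposition 3.4.* Simulate the corpus by querying along $q$ uniformly random root-to-leaf paths, chosen independently of $\phi$. A target node of depth $t$ lies in $H$ with probability $(a/b)^t$. The expected number of revealed nodes is therefore at most
$$a\sum_{t\ge0}\min\{a^t,\ q(a/b)^t\}=O(q^{1/\kappa}).$$
If $q=o(N^\kappa)$, Markov's inequality and Lemma A.1 give the lower bound.

Conversely, with $d$ as in Appendix B, a corpus of $\lceil2b^d\ln b^d\rceil=\tilde O(N^\kappa)$ texts shows all length-$d$ prefixes of $\rho$ with probability $1-o(1)$. The source samples show those of $\mu$, and Lemma B.2 then identifies $\star$. ∎

## E Related work

**Unsupervised translation.** The model, the word-for-word family and the efficiency question all come from [4]. The lower bound in that paper concerns the error achievable in a different model with unrestricted access to the prior. In Lemmas B.1 and B.2 we borrow its device of obtaining independence by separating a set from its image. Domain mismatch is a known empirical obstacle to UMT [6, 8]. Word-for-word translation is a form of decipherment [12], whose information-theoretic study goes back to Shannon [13].

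**Oracle access to language models.** Query lower bounds are known for constrained generation [2], for estimating distances between autoregressive models [10], and for mistake-bounded generation relative to a random oracle [7]. These works concern other tasks, and we do not use their results.

**Adaptive search for planted structures.** The closest problem in form is finding a planted clique by edge queries, for which Rácz and Schiffer [11] give bounds that are tight up to logarithmic factors. Their detection lower bound shows that no planted edge is ever queried. In our problem, the analogous event of seeing no planted collision already fails at about $N^{\kappa/2}$ queries.

**Spread distributions.** Fixing popular elements until the remainder is spread is the idea behind the sunflower bound of Alweiss, Lovett, Wu and Zhang [1]. It also underlies presampling for random oracles [14, 3]. Mossel, Niles-Weed, Sun and Zadik [9] connect spreadness to planted models and second moments. Lemma C.3 adapts these ideas to the stopped posterior of an adaptive reader. Lemma B.1 is in the spirit of the robust asymmetry of random graphs [5].

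## F Future Work

1. Our learner searches exhaustively between queries. We do not determine the running time needed for fixed $a$ and $b$.
2. The polylogarithmic gap between Theorems 3.1 and 3.2 remains open, as does the precise growth rate when $b$ increases with $N$.
3. Both languages here are uniform on their supports. It would be useful to know what replaces $\kappa$ when next-word probabilities are unequal.
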